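\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Active Damping of Identical Constant Power Loads with One Shared Converter: The Exact Power Limit for a Stiff Feeder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much power a single shunt damper can sustain when it is shared by $N\geq2$ identical constant power loads. A source $E$ supplies the damper bus through a feeder of resistance $r_0$, and each load is connected to that bus by its own $rLC$ branch. We assume that $s=r\sqrt{C/L}<1$ and that the feeder is stiff, in the sense that $Nr_0/r\leq 2(1-s)^2/(1+s^2)$. The limit per load is then exactly $rE^2/(2r+Nr_0)^2$. Above it, every solution whose branches start in pairwise distinct states collapses in finite time, for any damper with finite stored energy and any control law, even where equilibria exist. Below it, a suitably sized DC-DC converter with periodic full-state feedback produces a locally exponentially stable periodic regime. For $N\geq3$, the limit for stabilizing an equilibrium is strictly smaller and tends to zero with $C$.
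\end{abstract}
\end{frontmatter}

\section{Introduction}

This note studies the limits of active damping in DC networks with several Constant Power Loads (CPLs). A CPL has negative incremental resistance, so it can destabilize the filter that supplies it well before the network runs out of equilibria, see \citep{Emadi}. The loads for which equilibria exist are by now well understood \citep{Matveev,Jeeninga}. How many of them can be sustained depends on the available actuators.

One such actuator is the shunt damper, a controlled converter with a storage capacitor and no energy source of its own \citep{Carmeli,Zhang}. For one CPL, \cite{Machado} give an adaptive passivity-based controller for this converter, which moves the stability limit almost up to the bound for existence of equilibria. They ask whether the result carries over to networks with an array of CPLs. Stabilizers for multi-load networks are designed, for instance, in \citep{Magne,Zadeh}. These works analyze particular control schemes, whereas we seek a limit that holds for all of them.

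We consider one damper at the point of common coupling of $N$ identical branches. The closest earlier work on this kind of obstruction is that of \cite{Grigoriev}, who show that symmetry can defeat linear control with a single input. Here, the differences between branches are uncontrollable in the linearization at a symmetric equilibrium. That observation does not exclude large control actions, oscillating regimes, or regimes in which the branches behave differently from one another. Breaking the symmetry of the parameters is known to help in other networks \citep{Nishikawa}, but we keep the branches identical.

The main contribution is the exact power limit of this network, for small load capacitors and a stiff feeder (condition \eqref{eq:A} below). Three thresholds $P_H<P_S<P_E$ appear, where $P_E$ is the bound for existence of equilibria.
\begin{itemize}
\item For $N\geq3$, an equilibrium can be stabilized if $P<P_H$, and none can if $P>P_H$.
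\item For $N\geq2$ and $P<P_S$, a suitably sized converter of the type used in \citep{Machado} can make a \emph{periodic} regime locally exponentially stable.
\item For $N\geq2$ and $P>P_S$, no damper prevents collapse if the branches start in pairwise distinct states. On compact sets of such states, this persists under small differences between the loads.
\end{itemize}
The ratio $P_S/P_H$ tends to infinity as the load capacitance tends to zero. To our knowledge, neither the bound $P_S$ nor its attainability was known.

The impossibility proof combines the energy and flux balances with an instability function in the spirit of Chetaev. The construction places the $N$ branches on $N$ different periodic responses to the same bus voltage. It borrows two classical ideas: a spiraling invariant manifold generates many periodic orbits \citep{Shilnikov}, and unstable orbits of this kind can be held by small feedback \citep{OGY}.

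Section \ref{sec:problem} gives the model, analyzes its equilibria and poses the problem. Section \ref{sec:converter} explains how the converter realizes a prescribed bus voltage. The limit is established in Section \ref{sec:main} and evaluated in Section \ref{sec:numbers}. Section \ref{sec:conclusions} lists what remains open.

\section{Problem Formulation}\label{sec:problem}

\subsection{Description of the system}

A source $E$ supplies a bus with voltage $v_0$, from which a damper draws the current $i_d$. The bus feeds $N$ copies of the line, capacitor and CPL studied in \citep{Machado}:
\begin{align}
L_0\dot i_0&=E-r_0i_0-v_0,\label{eq:feeder}\\
C_0\dot v_0&=i_0-\textstyle\sum_{k=1}^N i_k-i_d,\label{eq:bus}\\
L\dot i_k&=v_0-ri_k-v_k,\qquad C\dot v_k=i_k-\frac{P}{v_k}.\label{eq:branch}
\end{align}
All parameters are positive. The state of branch $k$ is $x_k:=\mathrm{col}(i_k,v_k)$. Solutions are locally absolutely continuous and satisfy $v_1,\dots,v_N>0$.

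By a \emph{damper} we mean any device whose stored energy $W(t)$ is finite and satisfies
\begin{equation}\label{eq:damper}
W\geq0,\qquad \dot W\leq v_0i_d .
\end{equation}
Its initial energy, its current and its control law are otherwise arbitrary. We say that the network \emph{collapses} from an initial state if no solution from that state is defined for all $t\geq0$.

Let
\[
s:=r\sqrt{C/L},\qquad \nu:=Nr_0/r .
\]
The exact limit will be obtained under the condition
\begin{equation}\label{eq:A}
s<1,\qquad \nu\leq\frac{2(1-s)^2}{1+s^2}.
\end{equation}
The first inequality is $C<L/r^2$, the case in which a branch loses stability before it loses its equilibria. The second bounds the feeder resistance, and its right-hand side tends to $2$ as $C\to0$. Define
\begin{gather*}
P_H:=\frac{E^2s^2}{r\,[1+(1+\nu)s^2]^2},\qquad
P_E:=\frac{E^2}{4r(1+\nu)},\\
P_S:=\frac{E^2}{r(2+\nu)^2}=\frac{rE^2}{(2r+Nr_0)^2}.
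\end{gather*}
Condition \eqref{eq:A} implies $1+\nu<1/s$, and hence $P_H<P_S<P_E$.

In all proofs, and in the auxiliary Propositions \ref{prop:pair} and \ref{prop:orbits}, we measure voltage in units of $\sqrt{rP}$, current in units of $\sqrt{P/r}$ and time in units of $L/r$. Thus
\[
r=L=P=1,\qquad C=c:=s^2,\qquad r_0=\nu/N,
\]
and the thresholds read
\begin{align*}
P>P_H&\iff E<1/s+(1+\nu)s,\\
P>P_S&\iff E<2+\nu,\\
P>P_E&\iff E<2\sqrt{1+\nu}.
\end{align*}
The bus voltage cancels from the difference $\delta=x_k-x_l$ of two branches, which satisfies the exact equation
\begin{equation}\label{eq:diff}
\dot\delta=J\Big(\frac1{v_kv_l}\Big)\delta,\qquad
J(g):=\begin{bmatrix}-1&-1\\ 1/c&g/c\end{bmatrix}.
\end{equation}
In particular, distinct branch states stay distinct. The Jacobian of one branch is $J(v^{-2})$, and
\begin{equation}\label{eq:trace}
\operatorname{tr}J(g)=g/c-1,\qquad \det J(g)=(1-g)/c .
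\end{equation}

\subsection{Equilibrium analysis}

The following is the usual symmetry obstruction, applied also to the asymmetric equilibria.

\begin{prop}\label{prop:equil}
The system \eqref{eq:feeder}--\eqref{eq:damper} has no equilibrium if $P>P_E$. If \eqref{eq:A} holds, $N\geq3$ and $P>P_H$, then no damper makes any equilibrium Lyapunov stable.
\end{prop}

\begin{pf}
At an equilibrium, $i_k=1/v_k$ and each $v_k$ solves $v+1/v=v_0$. Let $v_+$ be the larger root. By \eqref{eq:damper}, $i_d\geq0$. Hence $i_0\geq N/v_+$ and
\[
E\geq v_++(1+\nu)/v_+\geq2\sqrt{1+\nu},
\]
which proves the first claim.

Under \eqref{eq:A}, the middle expression increases for $v_+\geq1/s$. So $P>P_H$ forces $v_+<1/s$. Since $N\geq3$, two branches have the same equilibrium state, with a voltage $V<1/s$. By \eqref{eq:trace}, $J_*:=J(V^{-2})$ has an eigenvalue with positive real part.

For small $\lambda>0$, the inertia theorem gives a symmetric matrix $X$, with a positive eigenvalue, such that $J_*^\top X+XJ_*>2\lambda X$. This strict inequality persists for $J(g)$ with $g$ near $V^{-2}$. By \eqref{eq:diff}, if $\delta^\top X\delta$ is initially positive, it grows at least like $e^{2\lambda t}$ while the solution stays near the equilibrium. Such initial states exist arbitrarily close to the equilibrium, which is therefore unstable. \qed
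\end{pf}

For $P\leq P_E$, equilibria with $i_d=0$ do exist: take all $v_k$ equal to a root of $v+(1+\nu)/v=E$.

\subsection{Objectives}

Proposition \ref{prop:equil} does not say that the loads cannot be supplied when $P_H<P\leq P_E$. We therefore set two objectives.
\begin{itemize}
\item[O1] Find a power above which no damper avoids collapse, except from a null set of initial states.
\item[O2] Obtain stable operation at every smaller power, with a converter whose duty cycle stays in $(0,1)$.
\end{itemize}

\section{Circuit Model with the Converter}\label{sec:converter}

For O2 we use the averaged converter model of \cite{Machado},
\begin{equation}\label{eq:conv}
\begin{aligned}
L_d\dot i_d&=v_0-r_di_d-uv_d,\\
C_d\dot v_d&=-v_d/R_d+ui_d,
\end{aligned}
\end{equation}
with duty cycle $u\in[0,1]$. It satisfies \eqref{eq:damper} with $W=\frac12(L_di_d^2+C_dv_d^2)$. The total energy grows at most linearly in time. For this damper, then, a solution can end only because a load voltage comes arbitrarily close to zero in finite time.

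The next proposition reduces O2 to a problem for the branches alone, with $v_0$ as input. The variables $w$ and $z$ in its proof, and the resulting cascade, are taken from \citep{Machado}. Write $x:=\mathrm{col}(x_1,\dots,x_N)$.

\begin{prop}\label{prop:realize}
Let $v_0^\star>0$ and $x^\star$ be smooth $T$-periodic functions that satisfy \eqref{eq:branch}. Let $i_0^\star$ be the corresponding periodic solution of \eqref{eq:feeder}, and define $i_d^\star$ by \eqref{eq:bus}. Assume that
\begin{itemize}
\item[(H1)] the mean of $v_0^\star i_d^\star$ is positive;
\item[(H2)] for some smooth $T$-periodic row vector $K(t)$, the law $v_0=v_0^\star+K(t)(x-x^\star)$ makes the linearization of \eqref{eq:branch} along $x^\star$ exponentially stable.
\end{itemize}
Fix $C_d>0$, take $r_d,L_d>0$ small enough, and then $R_d$ large enough. Then these functions extend to a $T$-periodic solution of \eqref{eq:feeder}--\eqref{eq:branch}, \eqref{eq:conv}, which a smooth $T$-periodic state feedback makes locally exponentially stable, with $0<u<1$ near it. If the data are constant, this solution is an equilibrium.
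\end{prop}

\begin{pf}
Put $w:=uv_d$, $z:=\frac12C_dv_d^2$ and $\lambda_d:=2/(R_dC_d)$. For $v_d>0$, \eqref{eq:conv} becomes
\[
L_d\dot i_d=v_0-r_di_d-w,\qquad \dot z=-\lambda_dz+wi_d .
\]
For small $r_d$ and $L_d$, the function $w^\star:=v_0^\star-r_di_d^\star-L_d\dot i_d^\star$ is positive and, by (H1), $w^\star i_d^\star$ has a positive mean $m$. The periodic solution of the second equation is $z^\star=m/\lambda_d+O(1)$ as $\lambda_d\to0$. For large $R_d$ we thus have $v_d^\star>w^\star>0$, that is, $0<u^\star<1$.

Define $q:=v_0-v_0^\star-K(t)(x-x^\star)$. There are smooth functions $b_1,b_2$, periodic in $t$, such that
\begin{align*}
\dot q&=-i_d/C_0+b_1(t,x,v_0,i_0),\\
\ddot q&=w/(C_0L_d)+b_2(t,x,v_0,i_0,i_d).
\end{align*}
The feedback
\begin{equation}\label{eq:law}
u=-\frac{C_0L_d}{v_d}\,(b_2+2\dot q+q)
\end{equation}
gives $\ddot q+2\dot q+q=0$ and equals $u^\star$ on the reference solution.

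In the coordinates $(q,\dot q)$, $x-x^\star$, $i_0-i_0^\star$, $z-z^\star$, the linearized closed loop is block triangular. Its diagonal blocks are the equation for $q$, the system in (H2), $-r_0/L_0$ and $-\lambda_d$. All Floquet multipliers therefore lie in the open unit disc, which proves local exponential stability. \qed
\end{pf}

\section{Main results}\label{sec:main}

We first show that two different branches can be kept from diverging only through large line losses or high voltage. Comparing this cost with what the feeder can supply settles O1. We then construct the periodic regimes needed for O2.

\subsection{An inequality for two branches}

For $\delta=\mathrm{col}(\alpha,\beta)\neq0$ and $v>0$, define
\begin{gather*}
Q(\delta):=c(\alpha+\beta)^2+(\alpha+c\beta)^2,\quad
S(\delta):=\tfrac{1-c}{2}\ln Q(\delta),\\
d(v):=v+\frac1v-2\geq0,\qquad \kappa_0:=\frac{2s}{(1-s)^2}.
\end{gather*}
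The form $Q$ is positive definite when $s<1$.

\begin{prop}\label{prop:pair}
Let $s<1$ and $\kappa\geq\kappa_0$. For all $v_k,v_l>0$ and $\delta\neq0$,
\begin{multline}\label{eq:pair}
\nabla S(\delta)^\top J\Big(\frac1{v_kv_l}\Big)\delta\\
\geq 1-\frac{v_k^{-2}+v_l^{-2}}2-\kappa\,\frac{d(v_k)+d(v_l)}2 .
\end{multline}
\end{prop}

\begin{pf}
Put $v:=\sqrt{v_kv_l}$, $g:=v^{-2}$, $a:=\alpha+\beta$ and $b:=\alpha+c\beta$. Then $\beta=(a-b)/(1-c)$. Along $\dot\delta=J(g)\delta$,
\[
c\dot a=(1-c)a+(g-1)\beta,\qquad \dot b=(g-1)\beta .
\]
Using $a^2-b^2=(1+c)a^2-Q$, we find
\begin{align*}
\dot S&=\frac{(1-c)^2a^2+(g-1)(a^2-b^2)}{Q}\\
&=1-g+\frac{ca^2}{Q}\Big[\frac{1+c}{c}\,g-(3-c)\Big].
\end{align*}
With $\rho:=1/(sv)$, expansion verifies the identity
\begin{multline*}
\frac{1+c}{c}\,g-(3-c)+\kappa_0d(v)=(1+c)(\rho-1)^2\\
+\frac2\rho\Big[\Big(\frac1{1-s}-s\Big)(\rho-1)-s\Big]^2 .
\end{multline*}
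The right-hand side is nonnegative, and $0\leq ca^2/Q\leq1$. Hence $\dot S\geq1-v^{-2}-\kappa d(v)$. The inequality of arithmetic and geometric means, applied to $v^{-2}$, $v$ and $v^{-1}$, gives \eqref{eq:pair}. \qed
\end{pf}

\subsection{Collapse under every control law}

To show that the obstruction does not require exactly equal loads, we allow them to differ slightly and to vary in time.

\begin{prop}\label{prop:collapse}
Assume \eqref{eq:A}, $N\geq2$ and $P>P_S$. Let $\mathcal K$ be a compact set of initial values $(i_0,v_0,x,W)$ with positive load voltages and pairwise distinct $x_1,\dots,x_N$. There exist $T,\varepsilon>0$, independent of the damper and its control law, such that no solution starting in $\mathcal K$ is defined on $[0,T]$. This holds even if load $k$ draws $P(1+p_k(t))$, with $p_k$ measurable and $|p_k|\leq\varepsilon$.
\end{prop}

\begin{pf}
Suppose that a solution exists on $[0,T]$, with $\varepsilon\leq1/4$. Write $\av{\cdot}$ for the average over $k=1,\dots,N$. The letter $M$ denotes positive constants that depend only on the parameters of \eqref{eq:feeder}--\eqref{eq:branch} and on $\mathcal K$.

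\emph{Step 1: balances.} Define $y:=i_0/N$ and
\begin{align*}
H&:=\tfrac1N\big(W+\tfrac12L_0i_0^2+\tfrac12C_0v_0^2\big)+\tfrac12\av{i^2+cv^2},\\
\Lambda&:=L_0i_0+\av{i+cv}.
\end{align*}
The model, together with $2i_k/v_k\leq i_k^2+v_k^{-2}$, gives
\begin{align}
\dot H&\leq Ey-\nu y^2-\av{i^2}-1-\av p,\label{eq:H}\\
\dot\Lambda&=E-\nu y-2-\av{d(v)}-\av{p/v},\label{eq:flux}\\
2c\tfrac{d}{dt}\av{\ln v}&\leq\av{i^2}-\av{(1+2p)v^{-2}}.\label{eq:log}
\end{align}
Since $|\Lambda|\leq M\sqrt H$, we have $H+\Lambda\geq-M$. Also, $\dot H+\dot\Lambda\leq M-\frac34\av{1/v}$. Therefore
\begin{equation}\label{eq:int1}
\int_0^T\av{1/v}\,dt\leq M(1+T).
\end{equation}
Let $I(t):=\int_0^t\av{v^{-2}}$. Adding \eqref{eq:H} and \eqref{eq:log}, integrating, and using $\ln v\geq-1/v$, we obtain $I(t)\leq M(1+t)+4c\av{1/v(t)}$. Hence
\begin{equation}\label{eq:int2}
\int_0^TI(t)\,dt\leq M(1+T)^2 .
\end{equation}

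\emph{Step 2: the branches stay apart.} Let $\delta_k:=x_k-x_{k+1}=\mathrm{col}(\alpha_k,\beta_k)$, where $x_{N+1}:=x_1$. It satisfies \eqref{eq:diff} with the additional term $\mathrm{col}(0,f_k/c)$, where
\[
f_k:=\frac{p_{k+1}}{v_{k+1}}-\frac{p_k}{v_k},\qquad |f_k|\leq M\varepsilon\av{1/v}.
\]
The norm $n_k:=(\alpha_k^2+c\beta_k^2)^{1/2}$ obeys
\[
n_k\dot n_k=-\alpha_k^2+\frac{\beta_k^2}{v_kv_{k+1}}+f_k\beta_k
\geq-n_k^2-\frac{|f_k|n_k}{s}.
\]
By \eqref{eq:int1}, $n_k(t)\geq e^{-T}n_k(0)-M\varepsilon(1+T)$. If $\varepsilon$ is small enough in terms of $T$, it follows that $n_k\geq e^{-T}/M$, and so $|\nabla S(\delta_k)|\leq Me^T$.

Set $\kappa:=2/\nu-1$. The second inequality in \eqref{eq:A} is exactly $\kappa\geq\kappa_0$. Averaging \eqref{eq:pair} over $k$ yields
\begin{equation}\label{eq:S}
\tfrac d{dt}\av{S(\delta)}\geq1-\av{v^{-2}}-\kappa\av{d(v)}-M\varepsilon e^T\av{1/v}.
\end{equation}

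\emph{Step 3: a decreasing function.} Define
\[
Z:=H+\kappa\Lambda+2c\av{\ln v}-\av{S(\delta)} .
\]
When \eqref{eq:H}--\eqref{eq:log} and \eqref{eq:S} are combined, the terms $\av{i^2}$, $\av{v^{-2}}$ and $\av{d(v)}$ cancel, up to errors of order $\varepsilon$:
\begin{multline*}
\dot Z\leq(E-\kappa\nu)y-\nu y^2+\kappa(E-2)-2\\
+M\varepsilon e^T\big(1+\av{1/v}\big)+2\varepsilon\av{v^{-2}} .
\end{multline*}
The maximum over $y$ of the terms in the first line is $-\gamma$, where
\[
\gamma:=\frac{(2+\nu-E)(6+E-\nu)}{4\nu}.
\]
We have $\gamma>0$, because $E<2+\nu$ and $\nu<2$. Thus, on $[0,T]$,
\[
Z(t)\leq M-\gamma t+M\varepsilon e^T(1+T)+2\varepsilon I(t).
\]
On the other hand, $S(\delta_k)\leq M+M\ln(1+H)$. So $H+\kappa\Lambda-\av{S(\delta)}\geq-M$, and
\[
Z(t)\geq-M-2c\av{1/v(t)} .
\]
Integrate both bounds over $[0,T]$ and use \eqref{eq:int1} and \eqref{eq:int2}:
\[
\tfrac12\gamma T^2\leq M(1+T)+M\varepsilon e^T(1+T)^2 .
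\]
This is false if we first choose $T$ large and then $\varepsilon$ small. \qed
\end{pf}

Proposition \ref{prop:pair} also limits the efficiency of any regime that does survive. No condition on the feeder is needed.

\begin{cor}\label{cor:loss}
Let $s<1$ and $N\geq2$. Consider a solution of \eqref{eq:feeder}--\eqref{eq:damper} on $[0,\infty)$ with pairwise distinct branch states and load voltages bounded away from zero. In physical units, the mean loss per branch satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^Tr\av{i^2}\,dt
\geq P\Big[1-\kappa_0\Big(\frac{E}{\sqrt{rP}}-2\Big)\Big].
\]
\end{cor}

\begin{pf}
Take $p=0$. By \eqref{eq:H}, $y\geq\dot H/E$. Combining this with \eqref{eq:flux}, \eqref{eq:log} and \eqref{eq:pair} for $\kappa=\kappa_0$ gives $\av{i^2}\geq1-\kappa_0(E-2)+\dot Y$, where
\[
Y:=\kappa_0(\nu H/E+\Lambda)+2c\av{\ln v}-\av{S(\delta)} .
\]
The function $Y$ is bounded below, and the claim follows by integration. \qed
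\end{pf}

As $C\to0$ with the other parameters fixed, this lower bound tends to $P$. The efficiency of such regimes is then at most $\frac12+O(\sqrt C)$.

\subsection{Many periodic responses to one bus voltage}

We now study one branch, with $v_0$ as input. For $V>0$, the point $\bar x(V):=\mathrm{col}(1/V,V)$ is an equilibrium for the input $V+1/V$. By \eqref{eq:trace}, it is a saddle if $V<1$.

All branches will spend most of each period near such a saddle, with $V$ close to $1$. The feeder can afford this precisely when $E>2+\nu$. A maneuver of fixed duration then takes $N$ different points of the unstable manifold back to the stable manifold.

We use the following theorem of \cite{Hartman}: near a hyperbolic equilibrium, the flow of a planar $C^2$ vector field is conjugate to its linearization by a $C^1$ diffeomorphism.

\begin{prop}\label{prop:orbits}
Let $s<1$, $0<V<1$ and $N\geq2$. There exist $\tau_*,M,\lambda>0$ such that, for every large $\tau$, there is a smooth input $v_0^\star>0$ of period $T=\tau+\tau_*$, under which one branch has $N$ distinct $T$-periodic solutions $x_1^\star,\dots,x_N^\star$ with the following properties.
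\begin{itemize}
\item[(i)] The input and the solutions are bounded uniformly in $\tau$. On $[0,\tau]$ we have $v_0^\star=V+1/V$ and
\[
|x_k^\star(t)-\bar x(V)|\leq M\big(e^{-\lambda t}+e^{-\lambda(\tau-t)}\big).
\]
\item[(ii)] Each solution has one Floquet multiplier of modulus less than one and one of modulus greater than one. The $N$ unstable multipliers are pairwise distinct.
\end{itemize}
\end{prop}

\begin{pf}
Let $a:=s^{-1/2}>1$, and put
\[
x_A:=\bar x(V),\qquad x_B:=\bar x(1/a),\qquad x_F:=\bar x(a).
\]
Both $x_B$ and $x_F$ are equilibria for the constant input $a+1/a$, whose flow we denote by $\varphi_t$. By \eqref{eq:trace}, $x_F$ is an unstable focus, with eigenvalues $\sigma\pm\mathrm j\omega$, where $2\sigma=1/s-1$ and $\omega>0$.

The saddles $x_A$ and $x_B$ have eigenvalues $\lambda_A>0>-\mu_A$ and $\lambda_B>0>-\mu_B$. The trace at $x_B$ is $s^{-3}-1$, so $\lambda_B>\sigma$. Choose $C^1$ linearizing coordinates $(\xi,\eta)$ and $(\hat\xi,\hat\eta)$ on open boxes centered at $x_A$ and $x_B$, with the unstable coordinate first.

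\emph{Step 1: an orbit from $x_F$ to $x_B$.} For the input $a+1/a$, the branch equation is
\[
c\ddot v+(c-v^{-2})\dot v+U'(v)=0,
\]
where $U(v):=\frac12v^2+\ln v-(a+1/a)v$. The function $\mathcal E:=\frac12c\dot v^2+U(v)$ has derivative $(v^{-2}-c)\dot v^2$. It is strictly increasing along nonconstant solutions while $v<a^2$. Moreover,
\[
U(a^2)-U(1/a)=\tfrac12a^4-a^3-a+1+\tfrac12a^{-2}+3\ln a .
\]
This expression vanishes at $a=1$, and its derivative in $a$ is $(a-1)^3(2a^3+3a^2+3a+1)/a^3$. It is therefore positive. It follows that the bounded set
\[
\mathcal D:=\{1/a<v<a^2,\ \mathcal E<U(1/a)\}
\]
is invariant in backward time.

Let $h(t)$ be a solution that tends to $x_B$ from the side $v>1/a$. For large $t$ its energy increases to $U(1/a)$, so it lies in $\mathcal D$. By LaSalle's principle in backward time, $h(t)\to x_F$ as $t\to-\infty$.

\emph{Step 2: two transfers.} Every smooth positive function $v(t)$ solves the branch equation with
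\[
i=1/v+c\dot v,\qquad v_0=v+i+di/dt .
\]
Take $v(t)$ monotone, constant near the ends of its time interval, and slow enough that $v_0>0$. In this way we obtain inputs that transfer $x_A$ to $x_F$ and $x_B$ to $x_A$. Let $\Phi$ and $\Psi$ be the corresponding solution maps, which are local diffeomorphisms near $x_A$ and $x_B$. In the saddle coordinates, we claim that
\begin{equation}\label{eq:transv}
\ell:=\partial_{\hat\xi}\Psi_1(0,0)\neq0 .
\end{equation}
Indeed, $g=v^{-2}>1$ throughout the second transfer. For a variation $\mathrm{col}(\alpha,\beta)$ and $b=\alpha+c\beta$, we have
\[
c\dot\beta=b+(g-c)\beta,\qquad \dot b=(g-1)\beta .
\]
The quadrant $\beta,b>0$ is thus invariant. At either saddle, unstable eigenvectors have $\beta b>0$ and stable eigenvectors have $\beta b<0$. So the unstable direction of $x_B$ is not sent to the stable direction of $x_A$, which is \eqref{eq:transv}.

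\emph{Step 3: many crossings with different slopes.} Near $x_F$, choose a complex $C^1$ coordinate $\zeta$ in which $\dot\zeta=(\sigma+\mathrm j\omega)\zeta$. Rescale it, and shift time in $h$, so that the chart contains $|\zeta|\leq2$ and $h(0)=1$.

The curve $\Gamma(\xi):=\Phi(\xi,0)$ is $C^1$, with $\Gamma(0)=0$ and $\Gamma'(0)\neq0$. For small $\xi>0$, write
\[
\Gamma(\xi)=\exp\big(-(\sigma+\mathrm j\omega)t(\xi)+\mathrm j\theta(\xi)\big)
\]
with real $C^1$ functions $t$ and $\theta$. Thus $\Gamma(\xi)$ flows to $e^{\mathrm j\theta(\xi)}$ in time $t(\xi)$. Since $\Gamma'/\Gamma=(1+o(1))/\xi$,
\[
\theta'(\xi)=-\frac{\omega+o(1)}{\sigma\xi}\qquad(\xi\downarrow0).
\]
Hence there is a sequence $\xi_n\downarrow0$ with $\theta(\xi_n)\in2\pi\mathbb Z$.

Fix $t_1>0$ such that $h(t)$ lies in the box of $x_B$ for all $t\geq t_1$. For $\theta$ near $2\pi\mathbb Z$, define
\[
\chi(\theta):=e^{-\lambda_Bt_1}\,\hat\xi\big(\varphi_{t_1}(e^{\mathrm j\theta})\big).
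\]
Then $\chi(0)=0$. Also $\chi'(0)\neq0$, because the unit circle is transverse to $h$. For $t_2>t(\xi_n)+t_1$ and $\xi$ near $\xi_n$,
\[
\hat\xi\big(\varphi_{t_2}(\Gamma(\xi))\big)=e^{\lambda_B(t_2-t(\xi))}\chi(\theta(\xi)).
\]
At $\xi_n$ this function vanishes and has derivative $e^{\lambda_Bt_2}m_n$, where
\[
m_n:=\chi'(0)\,\theta'(\xi_n)\,|\Gamma(\xi_n)|^{\lambda_B/\sigma}.
\]
For large $n$, $m_n$ is nonzero and of order $\xi_n^{\lambda_B/\sigma-1}$, which tends to zero.

We can therefore select $N$ indices, relabeled $1,\dots,N$, with distinct nonzero $m_k$. Fix one $t_2$ that works for all of them. In the saddle coordinates, the map $G:=\varphi_{t_2}\circ\Phi$ is $C^1$ near each $(\xi_k,0)$, and
\begin{equation}\label{eq:slopes}
G_1(\xi_k,0)=0,\qquad \ell_k:=\partial_\xi G_1(\xi_k,0)\neq0,
\end{equation}
with $\ell_1,\dots,\ell_N$ pairwise distinct.

\emph{Step 4: closing the orbits.} One period of $v_0^\star$ consists of four pieces:
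\begin{itemize}
\item[1.] the constant $V+1/V$, for a time $\tau$;
\item[2.] the transfer from $x_A$ to $x_F$;
\item[3.] the constant $a+1/a$, for a time $t_2+\hat\tau$;
\item[4.] the transfer from $x_B$ to $x_A$.
\end{itemize}
This input is smooth and positive. Let $(\xi,\eta)$ and $(\hat\xi,\hat\eta)$ be the states at the ends of the first and third pieces. They belong to a periodic solution if
\begin{align*}
e^{-\lambda_B\hat\tau}\hat\xi&=G_1(\xi,\eta),&
\hat\eta&=e^{-\mu_B\hat\tau}G_2(\xi,\eta),\\
e^{-\lambda_A\tau}\xi&=\Psi_1(\hat\xi,\hat\eta),&
\eta&=e^{-\mu_A\tau}\Psi_2(\hat\xi,\hat\eta).
\end{align*}
Here we use that a trajectory of a linear saddle with both endpoints in a box stays in that box.

Regard the four exponentials as independent parameters. When they vanish, $(\xi,\eta,\hat\xi,\hat\eta)=(\xi_k,0,0,0)$ is a solution. Its Jacobian determinant is $\pm\ell\ell_k$, which is nonzero by \eqref{eq:transv} and \eqref{eq:slopes}. The implicit function theorem gives a nearby solution for each $k$ and all large $\tau,\hat\tau$.

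The corresponding monodromy matrix is similar to
\[
\begin{bmatrix}e^{\lambda_A\tau}&0\\0&e^{-\mu_A\tau}\end{bmatrix}D\Psi
\begin{bmatrix}e^{\lambda_B\hat\tau}&0\\0&e^{-\mu_B\hat\tau}\end{bmatrix}DG .
\]
Put $\Omega:=e^{\lambda_A\tau+\lambda_B\hat\tau}$. As $\min(\tau,\hat\tau)\to\infty$, the trace is $(\ell\ell_k+o(1))\Omega$ and the determinant is $o(\Omega)$. One multiplier is therefore $(\ell\ell_k+o(1))\Omega$, and the other tends to zero.

Fix a large $\hat\tau$. Then (ii) holds for all large $\tau$. The last three pieces now have a fixed total duration $\tau_*$, and on them the solutions stay in a fixed compact subset of $\{v>0\}$. On the first piece the flow is linear in $(\xi,\eta)$, which gives (i) with $\lambda=\min(\lambda_A,\mu_A)$. \qed
\end{pf}

\subsection{Stabilization of the periodic regime}

We use the modal test for periodic linear systems \citep{Bittanti}. A continuous $T$-periodic pair $(\mathcal A,\mathcal B)$ admits a continuous $T$-periodic stabilizing gain if and only if the following holds. Whenever $\psi(0)$ is a left eigenvector of the monodromy matrix for a multiplier of modulus at least one, the solution of $\dot\psi=-\mathcal A^\top\psi$ satisfies $\mathcal B^\top\psi\not\equiv0$.

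\begin{prop}\label{prop:stable}
Let $s<1$, $N\geq2$ and $0<P<P_S$. There are positive parameters for the converter \eqref{eq:conv}, and a smooth time-periodic state feedback, for which the closed loop has a locally exponentially stable periodic solution. Near this solution all voltages are positive and $0<u<1$.
\end{prop}

\begin{pf}
Since $E>2+\nu$, we can fix $V<1$ so close to $1$ that
\[
\Delta:=\frac{E-V-1/V}{\nu}-\frac1V>0 .
\]
Apply Proposition \ref{prop:orbits} and assign the solution $x_k^\star$ to branch $k$. We check the hypotheses of Proposition \ref{prop:realize}.

The periodic feeder current $i_0^\star$ is bounded uniformly in $\tau$. On $[0,\tau]$ it approaches $N(E-V-1/V)/\nu$ at the exponential rate $r_0/L_0$. The term $C_0v_0^\star\dot v_0^\star$ has zero mean. By property (i), the mean of $v_0^\star i_d^\star$ therefore tends to $N(V+1/V)\Delta>0$ as $\tau\to\infty$. So (H1) holds for large $\tau$.

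The monodromy matrix of the $N$ linearized branches is block diagonal. By property (ii), each multiplier of modulus at least one is simple. Its left eigenvector is thus supported on a single branch, and so is the resulting adjoint solution, say $\mathrm{col}(\psi_i,\psi_v)$. The input $v_0$ enters the current equation, so $\mathcal B^\top\psi=\psi_i$. By \eqref{eq:diff},
\[
\dot\psi_i=\psi_i-\psi_v/c .
\]
Hence $\psi_i\equiv0$ would force $\psi_v\equiv0$, which is impossible. A stabilizing periodic gain exists. It can be taken smooth, because the multipliers depend continuously on the gain in the uniform norm. This proves (H2). \qed
\end{pf}

\begin{rem}
The closed-loop multipliers lie in the open unit disc. By the implicit function theorem for the period map, the same controller retains a stable periodic solution under sufficiently small constant changes in the power and the circuit parameters of each branch.
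\end{rem}

Collecting the previous propositions gives the main result.

\begin{prop}\label{prop:main}
Assume \eqref{eq:A} and $N\geq2$.
\begin{itemize}
\item[(a)] If $P<P_S$, a suitably sized converter \eqref{eq:conv} can sustain the loads in a locally exponentially stable periodic regime, with $0<u<1$.
\item[(b)] If $P>P_S$, the network collapses from every initial state with pairwise distinct branch states, for every damper and control law.
\item[(c)] Let $N\geq3$. If $P<P_H$, a suitably sized converter \eqref{eq:conv} can make an equilibrium locally exponentially stable. If $P>P_H$, no damper makes an equilibrium stable.
\end{itemize}
\end{prop}

\begin{pf}
Parts (a) and (b) are Propositions \ref{prop:stable} and \ref{prop:collapse}. The second half of (c) is Proposition \ref{prop:equil}.

If $P<P_H$, choose $V>1/s$ with $E>V+(1+\nu)/V$. Take $x_k^\star=\bar x(V)$ for all $k$, and $v_0^\star=V+1/V$. Then $i_d^\star>0$, and $J(V^{-2})$ is Hurwitz by \eqref{eq:trace}. Proposition \ref{prop:realize} applies with $K=0$. \qed
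\end{pf}

\begin{rem}
Some bound on $\nu$ is necessary in (b). If $s<1$ and $1+\nu>1/s$, then $P_H>P_S$, and the last construction stabilizes equilibria with $P>P_S$.
\end{rem}

\section{Numerical illustration}\label{sec:numbers}

We evaluate the formulas for the source and line of \cite{Machado}, namely $E=24$~V, $r=0.3~\Omega$ and $L=85~\mu$H. We take $N=4$ and $r_0=30$~m$\Omega$, so that $\nu=0.4$. Condition \eqref{eq:A} holds in each row of Table \ref{tab:limits}, and the first row uses the capacitor of that paper. No simulation is involved.

\begin{table}[htb]
\centering
\caption{Power limits per load}\label{tab:limits}
\begin{tabular}{c|c|c|c|c}
\hline
$C$ ($\mu$F)&$s$&$P_H$ (W)&$P_S$ (W)&$P_E$ (W)\\ \hline
200&0.460&241.9&333.3&342.9\\
20&0.146&38.4&333.3&342.9\\
2&0.046&4.0&333.3&342.9\\ \hline
\end{tabular}
\end{table}

At $P=300$~W, no equilibrium can be stabilized in any of the three cases, but a periodic regime can. At $P=340$~W equilibria still exist, yet almost every initial state collapses, however much energy the damper holds.

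Sharing the damper can be costly. For $C=2~\mu$F and $P=100$~W, Corollary \ref{cor:loss} gives a mean loss of more than $75$~W per branch. The loss at the unstable high-voltage equilibrium is about $6$~W.

\section{Conclusions and future work}\label{sec:conclusions}

Under condition \eqref{eq:A}, the power limit of one shunt damper serving $N\geq2$ identical CPL branches is $rE^2/(2r+Nr_0)^2$ per load. It lies strictly below the bound for existence of equilibria, which a damper can approach for a single load. For $N\geq3$ it lies strictly above the limit for stabilizing an equilibrium, by a factor that is unbounded as $C\to0$.

The construction shows that the limit is sharp, but it is not a practical design. It uses the full state and large voltage excursions, and its region of attraction may be very small. The following questions remain open.

- Determine the limit when the bound on $\nu$ in \eqref{eq:A} fails, and decide the borderline case $P=P_S$.

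- Characterize the initial states that can be steered to the periodic regime when $P<P_S$.

- Find the limit when the load voltages must stay in a prescribed band, or when the converter parameters are fixed in advance.

\end{document}
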